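# When Does Retraining on Confounded Data Learn the Ranking of Causal Effects? A Three-Halves Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that ranks customers with confounded data will act on that ranking, and its actions produce the data for its next model. We ask whether this cycle repairs a wrong ranking or entrenches it. The firm sets each segment's treatment rate to $\pi(s)$, where $s$ is the segment's current difference in mean outcomes, and an unobserved factor decides who within the segment is treated. We assume that this factor shifts each potential outcome monotonically, in the same way in all segments, with standard deviation at most $\sigma$. We derive an exact formula for the worst-case difference in effects that a rule $\pi$ can leave misranked forever. It follows that retraining learns the true ranking almost surely, in every such population and after any earlier policy, if and only if $\pi'\le[\pi(1-\pi)]^{3/2}/\sigma$. The effect estimates themselves generally stay biased. The steepest safe rule is a Student $t$ distribution function with two degrees of freedom. Every logit or probit rule, however flat, can permanently reverse arbitrarily large differences in effects. Within this model, ranking preservation is thus something a firm can bring about by limiting how strongly it reacts to its own estimates.

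**Key words:** causal decision making, confounding, learning to rank, retraining, feedback loops

## 1. Introduction

Organizations that cannot treat everyone need to know whose outcomes a treatment changes most. Their records are often confounded, but biased estimates can still put people in the right order. Fernández-Loría and Loría (2022) call this property the **ranking preservation assumption (RPA)**. They derive it in a Gaussian selection model from two conditions. The utility behind past assignments must depend on the features only through the causal effect. In addition, treatment rates must lie on a particular side of 50%, determined by the signs of two unobserved correlations.

That analysis, like later work on ordering by proxies (Fernández-Loría and Loría 2025), takes past assignments as given. Once a confounded model is deployed, however, past assignments are the model's own decisions. A segment with an inflated score is treated more often, which changes the bias in its data and hence its next score. Does the RPA come to hold when the model generates its own training data?

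Feedback of this kind has been studied for other purposes. Retraining converges when the data respond weakly enough to the model (Perdomo et al. 2020), and it can amplify endogeneity bias (Li et al. 2021). Esponda et al. (2021) and Fudenberg et al. (2021) describe the long-run behavior of misspecified Bayesian learners. Spiegler (2023) bounds the equilibrium loss from choosing bad controls.

The closest dynamics to ours are those of Jehiel and Satpathy (2026) and Satpathy (2026), whose agents apply a logit rule to averages of self-selected outcomes. They show that self-correcting feedback gives a unique limit, while reinforcing feedback can lock in different choices. Satpathy also proves convergence when the same two options are always available. In that work, the conditions for a unique limit concern the environment, which a firm with confounded data does not observe. We are not aware of a result that identifies the decision rules under which a confounded learner recovers the true causal ranking.

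Our main contribution is such a characterization. For every Lipschitz response rule, we compute exactly how large a difference in effects can remain misranked (Section 2). Setting this quantity to zero gives a necessary and sufficient condition on the rule (Section 3). The guarantee covers the Gaussian model of Fernández-Loría and Loría (2022) with neither of their two conditions, and it does not need normality. As a second contribution, we extend the guarantee to budgets and show that monotone selection cannot be dropped. Section 4 works through an example.

## 2. Ranking by Causal Effects under Retraining

There are finitely many segments $x$. In each period $t=1,2,\dots$, one individual arrives from each segment. The individual has a baseline outcome $Y$, a causal effect $C$, and an unobserved **resistance** $V$ that is uniform on $(0,1)$. These triples are independent across individuals, are identically distributed within a segment, and have finite variances. The **conditional average treatment effect (CATE)** is $\beta(x)=\mathbb E[C\mid X=x]$.

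The decision maker chooses a treatment rate $p_t(x)\in(0,1)$ and observes
$$T=\mathbf 1\{V\le p_t(x)\},\qquad Z=Y+TC .$$
For instance, a firm may decide how widely to extend an offer, while sales staff or an auction determine who receives it.

Fix $\sigma_0,\sigma_1>0$. A population is **admissible** if
$$\mathbb E[Y\mid X=x,V=v]=\mu(x)+m_0(v),\qquad \mathbb E[Y+C\mid X=x,V=v]=\mu(x)+\beta(x)+m_1(v),\tag{1}$$
where each **selection profile** $m_j$ is monotone, in either direction, with $\int_0^1m_j=0$ and $\int_0^1 m_j^2\le\sigma_j^2$.

Equation 1 is the separable version of the marginal treatment effect model (Heckman and Vytlacil 2005, Brinch et al. 2017). It contains the model of Fernández-Loría and Loría (2022). There, $T=\mathbf 1\{U>0\}$, and $(Y,C,U)$ is normal given $X$ with a constant covariance matrix. Setting $V=\Phi((\mathbb E[U\mid X]-U)/\sigma_U)$ makes both profiles multiples of $\Phi^{-1}$.

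Define
$$A(p)=\frac1p\int_0^p m_1,\qquad B(p)=\frac1{1-p}\int_p^1m_0,\qquad \alpha(p)=A(p)-B(p).$$
At rate $p$, the expected difference between treated and untreated outcomes is $\beta(x)+\alpha(p)$. This is the **conditional average difference in outcomes (CADO)**. The RPA says that segments with larger CATEs have larger CADOs.

The decision maker makes no correction for confounding. The **score** $\hat\beta_t(x)$ is the mean treated outcome minus the mean untreated outcome in segment $x$ over periods $1,\dots,t$. It is zero if either group is empty. During the first $t_0\ge0$ periods, a **legacy policy** uses arbitrary prespecified rates in $(0,1)$. Afterwards,
$$p_{t+1}(x)=\pi(\hat\beta_t(x)),\tag{2}$$
where the **response rule** $\pi:\mathbb R\to(0,1)$ is nondecreasing and Lipschitz.

A constant rule eventually gives every segment the same bias, so it learns the ranking, but it does no targeting. The question is how much targeting is compatible with learning.

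### 2.1. How Much Targeting Can Change the Bias

Let $o(p)=p/(1-p)$ denote the odds. For $p\le q$, define
$$S(p)=2\sigma_0\sqrt{o(p)}-\frac{2\sigma_1}{\sqrt{o(p)}},\qquad G(p,q)=\frac12\left(1+\sqrt{\frac{o(p)}{o(q)}}\right)\big(S(q)-S(p)\big).\tag{3}$$

**Theorem 1.** *For $0<p<q<1$, the maximum of $\alpha(q)-\alpha(p)$ over admissible populations is $G(p,q)$. It is attained when $m_0$ has a single downward step at $q$ and $m_1$ has a single upward step at $p$.*

Appendix A proves the theorem. A segment whose score leads by $s'-s$ can therefore gain up to $G(\pi(s),\pi(s'))$ in bias simply from being ahead. If this gain exceeds the lead, the lead can persist despite a smaller effect. This suggests defining the **resolution** of a rule as
$$R(\pi)=\sup_{s\le s'}\big\{G(\pi(s),\pi(s'))-(s'-s)\big\}\in[0,\infty].\tag{4}$$

### 2.2. The Largest Difference That Can Stay Misranked

**Theorem 2.** *Let $\pi$ be a response rule.*

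*(a) In every admissible population and after every legacy policy, $\beta(x)-\beta(y)>R(\pi)$ implies*
$$\liminf_t\hat\beta_t(x)>\limsup_t\hat\beta_t(y)\quad\text{almost surely.}$$

*(b) For every $0<\Delta<R(\pi)$, there is an admissible population with $\beta(x)-\beta(y)=\Delta$ in which, after every legacy policy,*
$$\mathbb P\big[\hat\beta_t(x)<\hat\beta_t(y)\text{ for all large }t\big]>0.$$
*Suitable legacy policies bring this probability arbitrarily close to one.*

Appendix B proves the theorem. Part (a) takes more than a comparison of steady states. The treated and untreated means weight past periods differently, so the current score does not determine its own drift. The rule also need not keep treatment rates away from zero and one. The proof shows that finite resolution creates this overlap, and it controls the scores even when there are several steady states.

## 3. Rules under Which the Causal-Effect Ranking Is Learned

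Call a rule **safe** if, in every admissible population and after every legacy policy, the scores almost surely order all segments with distinct CATEs correctly from some period onward. Under a safe rule, the $k$ highest scores eventually identify $k$ segments with the largest CATEs, for every $k$.

### 3.1. A Necessary and Sufficient Condition

**Theorem 3.** *A response rule is safe if and only if, for almost every $s$,*
$$\pi'(s)\le\frac{[\pi(s)(1-\pi(s))]^{3/2}}{\sigma_0\,\pi(s)+\sigma_1\,(1-\pi(s))}.\tag{5}$$
*Under a safe rule, $\hat\beta_t(x)$ converges almost surely to the unique solution of $s=\beta(x)+\alpha(\pi(s))$, and the CADOs at the limiting treatment rates satisfy the RPA.*

Appendix C proves the theorem, which has three consequences.

First, there is a steepest safe rule. When $\sigma_0=\sigma_1=\sigma$, Equation 5 reads $\pi'\le[\pi(1-\pi)]^{3/2}/\sigma$. Equality holds for
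$$\pi^*(s)=S^{-1}(s)=\frac12+\frac{s}{2\sqrt{s^2+16\sigma^2}},\tag{6}$$
a rescaled Student $t$ distribution function with two degrees of freedom. Every safe rule with $\pi(0)=1/2$ lies between $1/2$ and $\pi^*$. It must leave a share of at least about $4\sigma^2/s^2$ untreated in a segment with a large score $s$. Inverse-square exploration also appears, for different reasons, in the bandit algorithm of Zimmert and Seldin (2021).

Second, familiar rules fail. Under a logit or probit rule with any positive slope, $\sqrt{o(\pi(s))}$ grows at least exponentially, so $R(\pi)=\infty$. A cutoff rule with an exploration floor has finite resolution, but it can be large. If the rate rises from 5% to 95% over a score interval of width $w$, then $R(\pi)\ge G(0.05,0.95)-w\approx8.7\sigma-w$.

Third, only one direction of selection needs to be bounded for each outcome. The proofs use the bound on $m_0$ only when it is nonincreasing, and the bound on $m_1$ only when it is nondecreasing. In the advertising scenario of Fernández-Loría and Loría (2022), assignment is positively correlated with both baseline outcomes and effects, so $m_1$ is nonincreasing. Equation 5 with any $\sigma_1>0$ then suffices, however strong the selection on effects.

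### 3.2. Budgets

A budget links the segments, because the cutoff must move as the scores change. We model this by replacing Equation 2 with
$$p_{t+1}(x)=\pi(\hat\beta_t(x)-\theta_t),\tag{7}$$
where $\theta_t$ is any function of the data up to period $t$. For example, $\theta_t$ may hold the expected number of treatments fixed. Here we score segments with the transformed outcome of Athey and Imbens (2016), which Fernández-Loría and Loría (2022) also use:
$$\hat\beta_t(x)=\frac1t\sum_{i\le t}Z_i^*(x),\qquad Z_i^*=Z_i\left(\frac{T_i}{p_i}-\frac{1-T_i}{1-p_i}\right).\tag{8}$$
This score is still confounded. Given the past, $Z_i^*(x)$ has mean $\beta(x)+\alpha(p_i(x))$.

**Theorem 4.** *Use Equations 7 and 8, with a response rule taking values in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$. In every admissible population and after every legacy policy, $\beta(x)-\beta(y)>R(\pi)$ implies $\liminf_t[\hat\beta_t(x)-\hat\beta_t(y)]>0$ almost surely. The threshold is sharp: Theorem 2(b) holds for these scores with $\theta_t=0$.*

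Appendix D proves the theorem. The cutoff need not converge.

### 3.3. The Role of Monotone Selection

**Theorem 5.** *If monotonicity is removed from the definition of an admissible population, no nonconstant response rule is safe, for any $\sigma_0,\sigma_1>0$.*

Appendix E proves the theorem. A variance bound alone therefore permits no targeting.

## 4. Numerical Example

Consider two segments in which every individual's effect equals the segment's CATE, with $\beta(x)=0.75$ and $\beta(y)=0.25$. The baseline outcome is $m(V)$ plus independent standard normal noise, where $m(v)=1/3$ for $v\le0.9$ and $m(v)=-3$ otherwise. So the hardest tenth to reach has poor outcomes. We have $m_0=m_1=m$, and we can take $\sigma_0=\sigma_1=1$.

Suppose the firm uses the logit rule $\pi(s)=1/(1+e^{1-s})$. It treats 75% at score $1+\ln3$ and 90% at score $1+\ln 9$. At rates up to 75%, we have $A=1/3$ and $B\ge-1$. At rates of 90% or more, we have $A\ge0$ and $B=-3$. Since
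$$0.75+\tfrac13+1<1+\ln3<1+\ln9<0.25+0+3,$$
Lemma 3 in Appendix B shows that the wrong order can last forever. After a long legacy period at rates 75% and 90%, it does so with probability close to one.

Now suppose the firm uses $\pi^*(s-1)$. For $p\le0.9$, the bias is $\alpha(p)=1/(3(1-p))$. Solving the equation in Theorem 3 gives the second row of Table 1. Both effects are overestimated at least twofold, yet the order is almost surely right in the long run.

**Table 1. Long-run scores and treatment rates.**

| Rule | Segment $x$ (CATE 0.75) | Segment $y$ (CATE 0.25) |
|---|---|---|
| Logit, when locked in | score below 2.10, rate at most 75% | score above 3.19, rate at least 90% |
| Steepest safe rule | score 1.51, rate 56% | score 0.90, rate 49% |

## 5. Discussion

When a confounded model shapes its own training data, the RPA depends on a choice the firm controls. Two practical questions follow.

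*(1) What must the firm know?* It needs its own response curve and upper bounds $\sigma_0,\sigma_1$. Bounds on the within-segment standard deviations of the potential outcomes suffice. The signs and shapes of the selection profiles need not be known. If the bounds are large relative to the differences in effects, Equation 5 allows little targeting. Equation 4 then gives the exact worst-case cost of a steeper rule, measured by the differences it can misrank.

*(2) What if confounding differs across segments?* The common profiles in Equation 1 are a substantive assumption, as is the common covariance matrix in the Gaussian model. The guarantee degrades gradually without it. If each segment has its own admissible profiles and $\alpha_y(p)-\alpha_x(p)\le\kappa$ for all $p$, the proof of Theorem 2(a) applies to differences larger than $R(\pi)+\kappa$.

Our results are asymptotic and concern finitely many segments. Necessity refers to the whole admissible class, so a steeper rule may work in a particular population. We also study only learners that ignore confounding, whereas an analyst might use changes in treatment rates as an instrument. Convergence rates, and learners that share information across segments, remain open.

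## Appendix A: Proof of Theorem 1

If $m_0$ is nondecreasing, then $B(p)-B(q)\le0$. Suppose it is nonincreasing. Let $\bar m$ and $m^*$ be its averages over $(p,q)$ and $(0,q)$, so that $\bar m\le m^*$. Then
$$B(p)-B(q)=\frac{q-p}{1-p}\,(\bar m-B(q))\le\frac{q-p}{1-p}\,(m^*-B(q)).$$
The variance of $\mathbb E[m_0(V)\mid\mathbf 1\{V\le q\}]$ is $q(1-q)(m^*-B(q))^2$, and it is at most $\sigma_0^2$. Hence
$$B(p)-B(q)\le\frac{\sigma_0(q-p)}{(1-p)\sqrt{q(1-q)}}=\sigma_0\,\frac{o(q)-o(p)}{\sqrt{o(q)}}.$$
Equality holds for the downward step at $q$ with mean zero and variance $\sigma_0^2$.

Applying this bound to $v\mapsto m_1(1-v)$ at the rates $1-q<1-p$ gives
$$A(q)-A(p)\le\sigma_1\sqrt{o(p)}\left(\frac1{o(p)}-\frac1{o(q)}\right),$$
with equality for the upward step at $p$. The two bounds add up to $G(p,q)$. Q.E.D.

## Appendix B: Proof of Theorem 2

We use two standard facts (Williams 1991, Chapter 12).

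- If $\xi_i$ are martingale differences with bounded second moments, then $\sum_i\xi_i/i$ converges and $t^{-1}\sum_{i\le t}\xi_i\to0$, almost surely.
- If events have conditional probabilities $p_i$ given the past, then almost surely on $\{\sum_i p_i=\infty\}$, the number that occur by time $t$ is asymptotic to $\sum_{i\le t}p_i$. This is Lévy's extension of the Borel–Cantelli lemmas.

The functions $A$ and $B$ are locally Lipschitz on $(0,1)$. They are monotone in the same directions as $m_1$ and $m_0$, respectively.

Lemmas 1 and 2 concern a single segment, so we drop $x$. We may set $\mu=0$, since it cancels from the score. Define
$$P_t=\frac1t\sum_{i\le t}p_i,\qquad a_t=\frac{\sum_{i\le t}p_iA(p_i)}{\sum_{i\le t}p_i},\qquad b_t=\frac{\sum_{i\le t}(1-p_i)B(p_i)}{\sum_{i\le t}(1-p_i)},\qquad r_t=\beta+a_t-b_t.$$

**Lemma 1.** *If $R(\pi)<\infty$, then almost surely the rates $p_t$ stay in a compact subset of $(0,1)$, and $\hat\beta_t-r_t\to0$.*

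*Proof.* Since $G(p,q)\ge(S(q)-S(p))/2$, we have $|S(\pi(s))-S(\pi(0))|\le2R(\pi)+2|s|$. By Equation 3, there is therefore a $c>0$ such that
$$\min\{\pi(s),1-\pi(s)\}\ge c/(1+s^2)\quad\text{for all }s.$$

Let $N_t^1$ and $N_t^0$ count the treated and the untreated, and let $n_t$ be the smaller count. After the legacy period, the rate is $\pi(0)$ as long as $n_t=0$. So $n_t\ge1$ eventually.

Put $\delta=c/16$. Choose $M$ such that $\mathbb E[W^2\mathbf 1\{|W|>M\}]<\delta$ for both $W=Y$ and $W=Y+C$. Apply the strong law to the potential outcomes of all $t$ individuals. For large $t$, the mean squared outcome in group $j$ is then at most $M^2+\delta t/N_t^j$. Hence $\hat\beta_t^2\le4M^2+4\delta t/n_t$, and
$$\min\{p_{t+1},1-p_{t+1}\}\ge\min\{c_1,\,2n_t/t\},\qquad c_1=c/(2+8M^2).$$

It follows that $\sum p_t=\sum(1-p_t)=\infty$, so $N_t^1\sim tP_t$ and $N_t^0\sim t(1-P_t)$. For large $t$, both $p_{t+1}$ and $P_t$ thus lie in $[g_t,1-g_t]$, where $g_t=\min\{c_1,P_t,1-P_t\}$. So does their convex combination $P_{t+1}$. The positive sequence $g_t$ is therefore eventually nondecreasing, which proves the first claim.

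The second claim follows from the first fact above, applied to $T_i-p_i$, to $T_iZ_i-p_i(\beta+A(p_i))$, and to $(1-T_i)Z_i-(1-p_i)B(p_i)$. Q.E.D.

**Lemma 2.** *Let $h(s)=\beta+\alpha(\pi(s))-s$. If $R(\pi)<\infty$, then almost surely the score is bounded and*
$$h(\liminf_t\hat\beta_t)\le0\le h(\limsup_t\hat\beta_t).$$

*Proof.* Fix a path on which Lemma 1 holds. Then $r_t$ is bounded and has the same limit points as $\hat\beta_t$. The argument follows the mean-dynamics approach to stochastic approximation (Benaïm 1999), but we work directly with sequences. For any sequence $f_t$, write $\dot f_t=(t+1)(f_{t+1}-f_t)$.

*An elementary observation.* Suppose $f_t$ and $\dot f_t$ are bounded. The steps of $f_t$ vanish, so its limit points form an interval. Moreover:

> (∗) Every limit point $c$ is approached along a subsequence with $\limsup\dot f_t\le0$, and along a subsequence with $\liminf\dot f_t\ge0$.

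If the first subsequence did not exist, there would be a $\delta>0$ such that $\dot f_t\ge\delta$ whenever $t$ is large and $|f_t-c|<\delta$. Since $\sum1/t=\infty$, a late visit to this neighborhood would end with an exit through its top. The sequence could never again fall below $c+\delta/2$, which is a contradiction. The second statement is symmetric.

*The drift of the score.* Put
$$q_t=\pi(r_t),\qquad D_t=P_t-q_t,\qquad u_t=a_t-A(q_t),\qquad w_t=b_t-B(q_t),$$
$$d_t=\frac{q_t}{P_t},\qquad e_t=\frac{1-q_t}{1-P_t},\qquad k_t=\frac1{P_t(1-P_t)}.$$
All of these are bounded, and $d_t,e_t\ge\gamma$ for some $\gamma>0$. Since $p_{t+1}=q_t+o(1)$, updating the averages gives
$$\dot P_t=-D_t+o(1),\qquad \dot a_t=-d_tu_t+o(1),\qquad\dot b_t=-e_tw_t+o(1).$$
We also have $h(r_t)=w_t-u_t$ and $e_t-d_t=k_tD_t$. So $\dot r_t=\dot a_t-\dot b_t$ can be written in two ways:
$$\dot r_t=e_th(r_t)+k_tD_tu_t+o(1),\tag{9}$$
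$$\dot r_t=d_th(r_t)+k_tD_tw_t+o(1).\tag{10}$$

Let $r_-=\liminf r_t$ and $p_-=\pi(r_-)=\liminf p_t$. We show that $h(r_-)\le0$.

*Case 1: $m_0$ is nondecreasing.* By averaging, $\liminf P_t\ge p_-$ and $\liminf b_t\ge B(p_-)$. Use (∗) to choose a subsequence with $r_t\to r_-$ and $\limsup\dot r_t\le0$. Along it, $D_t\ge-o(1)$ and $w_t\ge-o(1)$. Equation 10 gives $h(r_-)\le0$.

*Case 2: $m_0$ is nonincreasing and $m_1$ is nondecreasing.* Here $\liminf a_t\ge A(p_-)$ and $\limsup b_t\le B(p_-)$. So $r_-\ge\beta+\alpha(p_-)$, as required.

*Case 3: both profiles are nonincreasing.* Now $pA(p)$ is concave and $(1-p)B(p)$ is convex. Jensen's inequality gives
$$u_t\le A(P_t)-A(q_t),\qquad w_t\ge B(P_t)-B(q_t).$$
Let $L$ be a Lipschitz constant for $A$ and $B$ on a compact interval containing all $P_t$ and $q_t$.

- If $D_t\ge0$, then $D_tu_t\le0$ and $D_tw_t\ge-LD_t^2$.
- If $D_t<0$, then $D_tw_t\le0$ and $D_tu_t\ge-LD_t^2$.

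In either event, one of Equations 9 and 10 bounds $\dot r_t$ from above and the other bounds it from below. For some constant $K>0$,
$$\min\{d_th(r_t),e_th(r_t)\}-KD_t^2-o(1)\le\dot r_t\le\max\{d_th(r_t),e_th(r_t)\}+o(1).$$
The upper bound and (∗) imply that $h\ge0$ at every limit point of $r_t$. Therefore
$$h(r_t)\ge-o(1),\qquad\dot r_t\ge\gamma h(r_t)-KD_t^2-o(1).\tag{11}$$

Let $\ell>0$ be a Lipschitz constant for $\pi$. As $\pi$ is nondecreasing, Equation 11 gives $\dot q_t\ge-\ell KD_t^2-o(1)$. Hence
$$\dot D_t\le-D_t+\ell KD_t^2+o(1).$$
By (∗), $D_t$ has no limit point in $(0,1/(\ell K))$. Also $\liminf D_t\le0$, since otherwise $\dot P_t=-D_t+o(1)$ would send $P_t$ to $-\infty$. The limit points of $D_t$ form an interval, so $\limsup D_t\le0$.

Finally, set $\Lambda_t=P_t+r_t/(2K)$. We have $-D_t=|D_t|-o(1)$ and $|D_t|\le1$, so Equation 11 yields
$$\dot\Lambda_t\ge\tfrac12|D_t|+\frac{\gamma}{2K}h(r_t)-o(1).$$
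Choose a subsequence along which $\Lambda_t\to\liminf\Lambda_t$, $\limsup\dot\Lambda_t\le0$, and $r_t$ converges to some $c\ge r_-$. Since $h(c)\ge0$, the last display forces $h(c)=0$ and $D_t\to0$ along it. Thus
$$\liminf\Lambda_t=\pi(c)+c/(2K).$$
On the other hand, taking a subsequence with $r_t\to r_-$ and using $\limsup D_t\le0$ gives $\liminf\Lambda_t\le\pi(r_-)+r_-/(2K)$. Hence $c=r_-$ and $h(r_-)=0$.

*The upper limit.* Exchange the roles of treatment and control. This replaces $p_t$ by $1-p_t$, $\beta$ by $-\beta$, $r_t$ by $-r_t$, $m_j(v)$ by $m_{1-j}(1-v)$, $\pi(s)$ by $1-\pi(-s)$, and $h(s)$ by $-h(-s)$. The new profiles are monotone, so the three cases apply and give $h(\limsup r_t)\ge0$. Q.E.D.

*Proof of part (a).* Let $s=\liminf\hat\beta_t(x)$ and $s'=\limsup\hat\beta_t(y)$. By Lemma 2, $\beta(x)+\alpha(\pi(s))\le s$ and $\beta(y)+\alpha(\pi(s'))\ge s'$. If $s\le s'$, then Theorem 1 gives
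$$\beta(x)-\beta(y)\le\alpha(\pi(s'))-\alpha(\pi(s))-(s'-s)\le R(\pi),$$
contrary to the hypothesis. Q.E.D.

**Lemma 3.** *Let $Y=m_0(V)+\zeta$ and $Y+C=\beta(X)+m_1(V)+\zeta$, with bounded profiles and independent standard normal noise $\zeta$. For $s<s'$, put $p=\pi(s)$, $q=\pi(s')$, and*
$$A_x=\sup_{(0,p]}A,\qquad B_x=\inf_{(0,p]}B,\qquad A_y=\inf_{[q,1)}A,\qquad B_y=\sup_{[q,1)}B.$$
*Suppose that $\beta(x)+A_x-B_x<s$ and $\beta(y)+A_y-B_y>s'$. Then, after every legacy policy, there is positive probability that $\hat\beta_t(x)<s<s'<\hat\beta_t(y)$ for all large $t$. With legacy rates $p$ for $x$ and $q$ for $y$, this probability tends to one as $t_0\to\infty$.*

*Proof.* Choose $\eta>0$ such that both assumed inequalities hold with slack at least $2\eta$. Consider the four running sums
$$\sum_{i\le t}T_i(Z_i-\beta(x)-A_x-\eta),\qquad\sum_{i\le t}(1-T_i)(B_x-\eta-Z_i)\qquad\text{in segment }x,$$
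$$\sum_{i\le t}T_i(\beta(y)+A_y-\eta-Z_i),\qquad\sum_{i\le t}(1-T_i)(Z_i-B_y-\eta)\qquad\text{in segment }y.$$
Suppose all four are negative at a time $t\ge t_0$. Then $\hat\beta_t(x)<s$ and $\hat\beta_t(y)>s'$, so $p_{t+1}(x)\le p$ and $p_{t+1}(y)\ge q$.

Condition on the past and on the next assignment. The next increment $W$ of each sum is either zero or has mean at most $-\eta$. It also satisfies $|W|\le K(1+|\zeta|)$ for a fixed $K$. Since $e^u\le1+u+u^2e^{|u|}$, there is a fixed $\lambda>0$ for which $e^{\lambda W}$ has conditional mean at most one.

The exponentials of $\lambda$ times the four sums are thus supermartingales until one of the sums becomes nonnegative. If all four sums are below $-H$ at a given time $t\ge t_0$, optional stopping shows that they stay negative forever with conditional probability at least $1-4e^{-\lambda H}$.

For any $H$, all four sums are below $-H$ at time $t_0+2$ with positive probability. It suffices that each segment receive one treated and one untreated individual with sufficiently extreme noise. Under the legacy rates $p$ and $q$, the strong law sends all four sums at time $t_0$ to $-\infty$ as $t_0\to\infty$. Q.E.D.

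*Proof of part (b).* Choose $s<s'$ such that, with $p=\pi(s)$ and $q=\pi(s')$,
$$\omega=\tfrac12\big[G(p,q)-(s'-s)-\Delta\big]>0.$$
Take the step profiles of Theorem 1 and the noise of Lemma 3. Then $A$ is nondecreasing and $B$ is nonincreasing, so $A_x-B_x=\alpha(p)$ and $A_y-B_y=\alpha(q)$. Set
$$\beta(x)=s-\alpha(p)-\omega,\qquad\beta(y)=s'-\alpha(q)+\omega.$$
Then $\beta(x)-\beta(y)=\Delta$, and Lemma 3 applies. Q.E.D.

## Appendix C: Proof of Theorem 3

By Theorem 2, $\pi$ is safe if and only if $R(\pi)=0$. Differentiating Equation 3 gives
$$S'(p)=\frac{\sigma_0p+\sigma_1(1-p)}{[p(1-p)]^{3/2}}.$$
Equation 5 therefore says that the locally Lipschitz function $S\circ\pi$ has slope at most one.

Suppose $R(\pi)=0$. At a point $s$ where $\pi$ is differentiable, divide $G(\pi(s),\pi(s'))\le s'-s$ by $s'-s$ and let $s'\downarrow s$. The factor multiplying $S(q)-S(p)$ in Equation 3 tends to one, so Equation 5 follows. Conversely, Equation 5 gives, for $s\le s'$,
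$$G(\pi(s),\pi(s'))\le S(\pi(s'))-S(\pi(s))\le s'-s,$$
so $R(\pi)=0$.

The first inequality in this display is strict whenever $\pi(s)<\pi(s')$. By Theorem 1, $\psi(s)=s-\alpha(\pi(s))$ is then strictly increasing. Lemma 2 gives
$$\psi(\liminf_t\hat\beta_t(x))\ge\beta(x)\ge\psi(\limsup_t\hat\beta_t(x)).$$
So the score converges to $\psi^{-1}(\beta(x))$. This limit equals the CADO at the limiting rate, and it is strictly increasing in $\beta(x)$. Q.E.D.

## Appendix D: Proof of Theorem 4

Let $\Delta=\beta(x)-\beta(y)>R(\pi)$ and $F_t=\hat\beta_t(x)-\hat\beta_t(y)$. For $t>t_0$,
$$F_{t+1}-F_t=\frac{g_t+\xi_{t+1}}{t+1},\qquad g_t=\Delta+\alpha(p_{t+1}(x))-\alpha(p_{t+1}(y))-F_t,$$
where the $\xi_t$ are martingale differences with bounded second moments. So $\sum_t\xi_t/t$ converges almost surely. Let $K$ bound both the Lipschitz constant and the oscillation of $\alpha\circ\pi$.

If $F_t\le0$, apply Theorem 1 and Equation 4 with $s=\hat\beta_t(x)-\theta_t$ and $s'=\hat\beta_t(y)-\theta_t$. This gives $g_t\ge\Delta-R(\pi)$. If $F_t>0$, then $g_t\ge\Delta-(K+1)F_t$. Hence there is a $\delta>0$ such that $g_t\ge\delta$ whenever $F_t\le\delta$. Since $\sum1/t=\infty$, we must have $F_t>\delta$ infinitely often.

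For a large $t$ with $F_t\le\delta$, let $u<t$ be the last time at which $F_u>\delta$. We have $g_u\ge-K-F_u$, and $g_i>0$ for $u<i<t$. So
$$F_t\ge\delta-\frac{\delta+K}{u+1}+\sum_{i=u+1}^t\frac{\xi_i}{i}.$$
As $u\to\infty$ with $t$, it follows that $\liminf F_t\ge\delta$.

For sharpness, set $\theta_t=0$ and use the population from the proof of Theorem 2(b), in which $\alpha$ is nondecreasing. Consider the sums $\sum_{i\le t}(Z_i^*(x)-s)$ and $\sum_{i\le t}(s'-Z_i^*(y))$. While both are negative, the scores are misordered and both increments have conditional mean at most $-\omega$. The rates lie in $[\varepsilon,1-\varepsilon]$, so the increments are bounded by a constant times $1+|\zeta|$. The supermartingale and initialization arguments of Lemma 3 therefore apply. Q.E.D.

## Appendix E: Proof of Theorem 5

A nonconstant response rule has $\pi'(s)>0$ at some $s$. For $s'>s$ close enough to $s$, the rates $p=\pi(s)$ and $q=\pi(s')$ satisfy $\sigma_0\sqrt{q-p}>s'-s$.

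Let $m_1=0$. Let $m_0$ equal $0$ on $(0,p]$, $H$ on $(p,q]$, and $-H(q-p)/(1-q)$ on $(q,1)$, where $H>0$ is chosen to give variance $\sigma_0^2$. This profile has mean zero. The function $B$ is zero up to $p$, decreasing on $[p,q]$, and constant afterwards. Moreover,
$$\alpha(q)-\alpha(p)=\frac{H(q-p)}{1-q}=\sigma_0\sqrt{\frac{q-p}{(1-p)(1-q)}}>s'-s.$$
For small $\omega>0$, the effects $\beta(x)=s-\alpha(p)-\omega$ and $\beta(y)=s'-\alpha(q)+\omega$ satisfy $\beta(x)>\beta(y)$. By Lemma 3, they are permanently misranked with positive probability. Q.E.D.
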